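# The Power and Limits of Reward Specification in Open-Loop Active Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

An active inference agent scores fixed action sequences by expected free energy (EFE) and replans after every observation. Wei (2024) argued that this agent approximates the Bayes optimal policy when its preferences are suitably specified. We ask how much specification can achieve, assuming finite models, exact inference, greedy action selection, and a designer who may choose *any* stationary state-action reward.

In a fully observed model, some reward always gives zero regret. At unit epistemic weight, the range this reward needs is, in the worst case, exactly $1+\gamma/(1-\gamma)^2$ times the largest one-step information gain, where $\gamma$ is the discount factor. In POMDPs with $A$ actions, deterministic observations and a memoryless optimal policy, zero regret is always attainable for $\gamma<A/(2A-1)$ and can be unattainable for every larger $\gamma$. In general POMDPs, specification can fail completely. We construct one POMDP with 361 states and two actions in which the Bayes optimal policy earns $1/(1-\gamma)$, while the EFE agent earns at most 864 for every reward, epistemic weight and discount factor.

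## 1 Introduction

Active inference (Parr et al., 2022) selects actions by minimizing expected free energy. Wei (2024) showed that the standard form of this objective defines a belief MDP in which the agent maximizes

$$
\underbrace{\sum_{t\ge0}\gamma^t\, r(b_t,a_t)}_{\text{Pragmatic value}}\;+\;\beta\,\underbrace{\sum_{t\ge0}\gamma^t\, IG(b_t,a_t)}_{\text{Epistemic value}} . \tag{1}
$$

Here $r$ is the log preference, $IG$ is expected information gain, and $\beta=1$. The beliefs $b_t$ evolve in open loop, so a plan makes no allowance for reacting to later observations.

Wei sets $r$ equal to the task reward. Under assumptions on preferences and policies, his Theorem 5.5 gives the EFE policy a smaller regret bound than the naive planner with $\beta=0$. He concludes that a suitable temperature on the preferences should lead to Bayes optimal behavior, and relates this to the complete class theorem.

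Temperature is a single parameter, and a designer who knows the environment can change much more. To find out how far this line of analysis can go, we give the designer the whole reward function:

*When does some specification of preferences make the EFE agent Bayes optimal?*

For state-action rewards, our answer is:

*Always when the state is observed. When it is hidden, every specification may lose almost all of the value.*

| Environment | What the best specification achieves |
|---|---|
| Fully observed | Zero regret at every $\gamma$ (Theorem 3.2). The worst-case reward range needed is $\beta h\,(1+\gamma/(1-\gamma)^2)$, where $h$ is the largest one-step information gain (Theorem 3.4). |
| Deterministic observations, memoryless optimal policy, $A$ actions | Zero regret if $\gamma<A/(2A-1)$. At each larger $\gamma$, some model forces positive regret (Theorem 4.1). |
| General POMDP | One fixed model forces regret at least $1/(1-\gamma)-864$. At no $\gamma$ is any positive fraction of the optimal value guaranteed (Theorem 4.2). |

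The lower bounds in the table cover every preference distribution over observations, at every temperature. The positive results use rewards that depend on the action, and Proposition 3.3 shows that this freedom is needed.

Two earlier results are closest to ours. Da Costa et al. (2023) show that standard active inference, with preferences built from the task reward, is Bellman optimal at horizon one but not in general. This leaves open whether other preferences would succeed. Gros and Zanon (2020) show that a modified cost makes model predictive control optimal even under a wrong model. Their planner observes the state and optimizes over feedback policies, which reduce to action sequences when its model is deterministic. We treat action sequences under a stochastic model, where their formula no longer applies. We know of no earlier lower bound for this planner that holds for all designed rewards.

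## 2 Background

### 2.1 Partially Observable Markov Decision Process

A POMDP has finite sets $\mathcal S,\mathcal A,\mathcal O$, transitions $P(s'|s,a)$, emissions $P(o|s)$, a task reward $R(s,a)$, an initial distribution $\mu$, and a discount factor $\gamma\in(0,1)$. The agent receives an observation before each action. We call the model an MDP if the observation is the state.

A policy has value $J(\pi)=\mathbb E\sum_t\gamma^tR(s_t,a_t)$. It is *Bayes optimal* if it attains the maximum $J^*$ over all history-dependent policies, and its regret is $J^*-J(\pi)$.

We write $H=1/(1-\gamma)$, so that $H=1+\gamma H$. Shannon entropy in nats is $\mathbb H$, and the range of a function is $\operatorname{sp}(f)=\max f-\min f$. For a belief $b$, let

$$
r(b,a)=\sum_sb(s)r(s,a),\qquad (bP_a)(s')=\sum_sb(s)P(s'|s,a).
$$

### 2.2 Active Inference

We use the discounted EFE belief MDP of Wei (2024). The information gain $IG(b,a)$ is the mutual information between a state drawn from $bP_a$ and its observation. If the observation is a function of the state, this is the entropy of the predicted observation.

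A *plan* is a fixed sequence $\mathbf a=(a_0,a_1,\dots)$. From $b_0=b$ it generates $b_{t+1}=b_tP_{a_t}$. Denote the two sums in (1) by $U_r(b,\mathbf a)$ and $\mathcal E(b,\mathbf a)$, and put

$$
Q_{r,\beta}(b,a)=\max_{\mathbf a:\,a_0=a}\big[U_r(b,\mathbf a)+\beta\,\mathcal E(b,\mathbf a)\big],\qquad V_{r,\beta}(b)=\max_aQ_{r,\beta}(b,a).
$$

The maxima exist by compactness, and

$$
Q_{r,\beta}(b,a)=r(b,a)+\beta\,IG(b,a)+\gamma V_{r,\beta}(bP_a). \tag{2}
$$

The deployed policy $\pi_{r,\beta}$ keeps the exact posterior $b$ and picks uniformly among the maximizers of $Q_{r,\beta}(b,\cdot)$. It is always evaluated with the task reward $R$.

### 2.3 Reward Specification

A *specification* is a pair $(r,\beta)$ with $r:\mathcal S\times\mathcal A\to\mathbb R$ and $\beta\ge0$. It may depend on the whole model, including $R$ and $\gamma$. Temperature is absorbed in the scale of $r$. An *outcome preference* is the special case $r(s,a)=\mathbb E[\log\tilde P(o')\mid s,a]$. Adding a constant to $r$ changes no decision, so the normalization of $\tilde P$ plays no role.

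Our lower bounds use the following fact. Suppose $\pi_{r,\beta}$ is Bayes optimal and reaches, with positive probability, a belief $b$ at which the optimal action is unique. Then that action is the unique maximizer of $Q_{r,\beta}(b,\cdot)$.

## 3 Reward Specification in MDPs

Even when the state is observed, an open-loop planner undervalues actions whose benefit depends on reacting to chance. This section shows that a reward can always correct this, and finds the range such a reward needs. Complete proofs of all results are in the appendix.

### 3.1 Every Action Value Function Can Be Specified

In an MDP, let

$$
h=\max_{s,a}IG(\delta_s,a)=\max_{s,a}\mathbb H[P(\cdot|s,a)].
$$

Suppose we want the planner's action values to equal a given table $q$. By (2), we need

$$
r(s,a)=q(s,a)-\beta\,IG(\delta_s,a)-\gamma V_{r,\beta}\big(P(\cdot|s,a)\big). \tag{3}
$$

With a finite horizon and time-dependent rewards, backward induction would solve this equation. A stationary $r$ appears on both sides. The obvious Lipschitz bound on the right side is $\gamma H$, which gives a contraction only for $\gamma<1/2$. Two one-sided estimates take its place.

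**Lemma 3.1.** *(Open-loop value bounds) In an MDP, every specification and belief satisfy*

$$
H\min_{s,a}\big[r(s,a)+\beta\,IG(\delta_s,a)\big]\;\le\;V_{r,\beta}(b)\;\le\;\max_sV_{r,\beta}(\delta_s)+\beta H\,\mathbb H[b].
$$

**Theorem 3.2.** *(Exact specification) For every MDP, every $\beta\ge0$ and every $q:\mathcal S\times\mathcal A\to\mathbb R$, there is a reward $r$ with $Q_{r,\beta}(\delta_s,a)=q(s,a)$ for all $s,a$, and*

$$
\operatorname{sp}(r)\le H\operatorname{sp}(q)+\beta h\,(1+\gamma H^2).
$$

*In particular, for every $\epsilon>0$, some reward of range at most $\beta h(1+\gamma H^2)+\epsilon$ makes $\pi_{r,\beta}$ Bayes optimal.*

*Proof sketch.* Truncate the continuation value in (3) from above. By the lower estimate, the truncated map sends a box to itself, so it has a fixed point by Brouwer's theorem. By the upper estimate, the truncation is inactive at that point. ∎

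This reward is an outcome preference if the agent's observation records the last transition. To see this, apply the theorem to the MDP whose states are the triples $(s_{t-1},a_{t-1},s_t)$, with $q$ depending only on $(s_t,a_t)$. By (3), $r$ also depends only on $(s_t,a_t)$, and this pair is part of the next observation. Without such a record, outcome preferences can fail.

**Proposition 3.3.** *(Outcome preferences are insufficient) For every $\gamma$ there is an MDP with eight states and two actions, whose task reward is itself an outcome preference up to a constant, in which no outcome preference and no $\beta\ge0$ give a Bayes optimal policy.*

### 3.2 The Reward Range Needed to Overrule Epistemic Value

In discussing his Assumption 5.3, Wei recommends reward differences large enough to keep information from distracting the agent. For a closed-loop planner in an MDP, a range just above $\beta h$ suffices, since the designer can subtract the bonus. Theorem 3.2 uses more by a factor $1+\gamma H^2$. This factor is optimal, including its constant.

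**Theorem 3.4.** *(Sharp reward range) For every $\gamma\in(0,1)$ and $\epsilon>0$ there is an MDP with $h>0$ and task rewards in $\{0,1\}$ such that, for every $\beta>0$, any reward that makes $\pi_{r,\beta}$ Bayes optimal satisfies*

$$
\operatorname{sp}(r)\ge(1-\epsilon)\,\beta h\,(1+\gamma H^2).
$$

*Proof sketch.* Each state has one correct action, which is redrawn at random after it is played. A mistake followed by the correct action stores a random label, and the planner counts the entropy of that label again at every later step. A deliberate mistake is therefore worth about $\beta hH$, and must be penalized by that much.

The planner also expects to make mistakes at almost every future step, because it cannot predict the correct actions. A mistake now postpones those future penalties, so the penalty must grow by a second factor $H$. Ramsey's theorem prevents the designer from escaping by treating different labels differently. ∎

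## 4 Reward Specification in POMDPs

In a POMDP, different beliefs can put weight on the same hidden states. A reward chosen to correct the planner at one belief then also changes its behavior at others.

### 4.1 A Sharp Discount Threshold for Reactive Problems

Call a POMDP *reactive* if the observation is a deterministic function of the state and some Bayes optimal policy is a deterministic function of the current observation. In these problems the designer can reward the right action directly.

**Theorem 4.1.** *(Discount threshold) Let $A\ge2$ and $\gamma_A=A/(2A-1)$.*

1. *If $\gamma<\gamma_A$, then in every reactive POMDP with $A$ actions, and for every $\beta\ge0$, some reward makes $\pi_{r,\beta}$ Bayes optimal.*
2. *If $\gamma>\gamma_A$, there is a reactive POMDP with $A$ actions in which no specification is Bayes optimal.*

*Proof sketch.* Charge one unit for each wrong action, and let $p=1-1/A$. A mistake now costs at least 1. Acting correctly now and guessing afterwards costs $\gamma Hp$, which is less than 1 exactly when $\gamma<\gamma_A$.

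For the converse, the agent must type a password that is displayed one letter at a time. A spare password is displayed in full, and a mistake makes the spare the active one. An open-loop planner can type the spare perfectly, but must guess the current password. The state does not record whether the active password was ever displayed in full, so the reward cannot tell the two situations apart. ∎

With two actions and $\gamma\ge0.82$, passwords of three letters suffice. The hidden letters have no information value in this example, since an agent that saw them would earn no more.

### 4.2 Main Result: No Specification Approximates the Bayes Optimal Policy in General

Without the reactive assumption, failure occurs at every discount factor and can be nearly total.

**Theorem 4.2.** *(Failure of all specifications)*

1. *There is a POMDP with 361 states, two actions and task rewards in $\{0,1\}$ such that, for every $\gamma\in(0,1)$ and every specification,*

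$$
J^*=\frac1{1-\gamma},\qquad J(\pi_{r,\beta})\le\frac{1+\gamma}{1-\frac{431}{432}\gamma^2}<\min\{J^*,\,864\}.
$$

2. *For every $\epsilon>0$ there is a POMDP with two actions and task rewards in $\{0,1\}$ such that $J^*>0$ and $J(\pi_{r,\beta})\le\epsilon J^*$ for every $\gamma\in(0,1)$ and every specification.*

*Proof sketch.* In each round the agent receives the answers to 36 questions, with one answer erased. It chooses which half of the questions it may be examined on, and a wrong answer ends all reward. Choosing the half without the erasure is always safe.

We arrange that all plans have the same epistemic value during the round and predict the same belief at its end. Whatever the reward, the choice of half then depends on only four affine comparisons. The answer sheets are the edge midpoints of a cube, and four hyperplanes cut too few edges to locate the erasure. ∎

Consequently, no regret bound that is $o(H)$ for each fixed POMDP can hold for the EFE policy. This remains true when the reward and temperature are optimized separately for each POMDP and horizon.

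## 5 Discussions

### 5.1 Reward Design for Limited Planners

The idea of offsetting a planner's limitations through its reward is developed by Sorg et al. (2010). Kleinberg and Oren (2014) study how to motivate planners that mispredict their own future behavior. Abel et al. (2021) study which tasks a Markov reward can express for an agent that optimizes correctly. Our obstruction comes from the planner: every task above has a Markov reward, and a closed-loop planner solves it.

Theorem 3.2 is the open-loop counterpart of the cost modification of Gros and Zanon (2020); see also Kordabad et al. (2022). Their modified reward is $Q^*(s,a)-\gamma\,\mathbb E[V^*(\hat s')]$, where $\hat s'$ follows the planner's model. Under the true model this is just the task reward, which can fail for an open-loop planner by Proposition 3.3. Equation (3) replaces the expectation with a nonlinear function of the unknown reward.

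With $\beta=0$, Theorems 3.2, 4.1 and 4.2 are statements about ordinary replanning over action sequences. For recent comparisons of open-loop and closed-loop control under a fixed objective, see Maynard-Zhang et al. (2026) and Nuijten and de Vries (2026).

### 5.2 Consequences for Active Inference

Recent theory has concentrated on the epistemic term. Li et al. (2026) prove guarantees under a lower bound on its weight. Cooper and Velasquez (2026) support unit weight within a $\rho$-POMDP formulation. Kandemir and Çelikok (2026) show that information gain can decay too quickly when learning a tabular MDP, and recalibrate it. Theorem 4.2 shows that, for the open-loop agent in a general POMDP, adjusting the weight and the preferences together is still insufficient.

Our results do not contradict the inequality in Wei's Theorem 5.5, which is an upper bound on regret. They do settle his concluding suggestion, read as a statement about the open-loop agent. It fails for temperature alone, even in MDPs. It becomes true in MDPs once state-action rewards are allowed, and it fails again in POMDPs.

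The scope of the results is limited in several ways:

- The lower bounds keep the state space and generative model fixed. They do not apply to closed-loop sophisticated inference (Friston et al., 2021), or to rewards that depend on histories or nonlinearly on beliefs.
- Theorem 3.2 proves existence and gives no efficient algorithm.
- The MDP in Theorem 3.4 is extremely large, and the POMDP in Theorem 4.2 has a large observation set.
- Theorem 4.1 concerns exact optimality, so the regret it forces may be small. It leaves the single value $\gamma=\gamma_A$ undecided.

## 6 Conclusion

We studied how much of the gap between open-loop EFE planning and Bayes optimal control can be closed by specifying a state-action reward. With an observed state, all of it can, using a reward range that is quadratic in the horizon in the worst case. In reactive POMDPs this guarantee ends at the discount factor $A/(2A-1)$. In general POMDPs, no specification secures any fixed fraction of the optimal value.

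## A Appendix

### A.1 Proofs for Section 3.1

**Proof of Lemma 3.1 (open-loop value bounds).** Fix a plan and let $s_0\sim b,s_1,s_2,\dots$ be the states it generates. Then $IG(b_t,a_t)=\mathbb H[s_{t+1}]$.

For the lower bound, use

$$
\mathbb H[s_{t+1}]\ge\mathbb H[s_{t+1}|s_t]=\sum_sb_t(s)\,IG(\delta_s,a_t)
$$

and sum over $t$. For the upper bound, use $\mathbb H[s_{t+1}]\le\mathbb H[s_{t+1}|s_0]+\mathbb H[b]$. Since $U_r$ is linear in the belief,

$$
U_r(b,\mathbf a)+\beta\mathcal E(b,\mathbf a)\le\sum_sb(s)\big[U_r(\delta_s,\mathbf a)+\beta\mathcal E(\delta_s,\mathbf a)\big]+\beta H\,\mathbb H[b].
$$

Each bracket is at most $\max_sV_{r,\beta}(\delta_s)$. ∎

**Proof of Theorem 3.2 (exact specification).** Put

$$
\overline u=\max q+\beta Hh,\qquad \underline u=H(\min q-\gamma\overline u).
$$

Then $\overline u-\underline u=H(\operatorname{sp}(q)+\beta Hh)\ge0$. For $u\in[\underline u,\overline u]^{\mathcal S\times\mathcal A}$, define

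$$
r_u(s,a)=q(s,a)-\beta\,IG(\delta_s,a)-\gamma u(s,a),
$$

$$
\Psi(u)(s,a)=\min\big\{\overline u,\;V_{r_u,\beta}(P(\cdot|s,a))\big\}.
$$

The lower bound in Lemma 3.1 gives $V_{r_u,\beta}\ge H(\min q-\gamma\overline u)=\underline u$, so $\Psi$ maps the box to itself. It is continuous because $V_{r,\beta}$ is $H$-Lipschitz in $r$ in the supremum norm. By Brouwer's theorem it has a fixed point $u$.

Let $r=r_u$ and drop the subscripts on $Q$ and $V$. Define the amount truncated,

$$
\tau(s,a)=V(P(\cdot|s,a))-u(s,a)=\max\{0,\;V(P(\cdot|s,a))-\overline u\}.
$$

By (2), $Q(\delta_s,a)=q(s,a)+\gamma\tau(s,a)$. The upper bound in Lemma 3.1 now gives

$$
V(P(\cdot|s,a))\le\max q+\gamma\max\tau+\beta Hh=\overline u+\gamma\max\tau .
$$

Thus $0\le\max\tau\le\gamma\max\tau$. Hence $\tau=0$ and $Q(\delta_s,a)=q(s,a)$. Moreover,

$$
\operatorname{sp}(r)\le\operatorname{sp}(q)+\beta h+\gamma(\overline u-\underline u)=H\operatorname{sp}(q)+\beta h(1+\gamma H^2).
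$$

For the last claim, take a deterministic stationary optimal policy $\pi^*$ and $q(s,a)=(\epsilon/H)\,\mathbf 1\{a=\pi^*(s)\}$. ∎

**Proof of Proposition 3.3 (outcome preferences are insufficient).** The MDP has absorbing states $\mathsf{win}$ and $\mathsf{lose}$, and two guessing states $1,2$. In guessing state $i$, action $i$ leads to $\mathsf{win}$ and the other action leads to $\mathsf{lose}$. The task reward is the probability that the next state is $\mathsf{win}$.

Write $\lambda_\theta=\theta\delta_{\mathsf{win}}+(1-\theta)\delta_{\mathsf{lose}}$, and set $\eta=\gamma(1-\gamma)/8$ and $\zeta=2^{-8/\gamma}$. There are four equally likely initial states. Each offers a choice between two next-state distributions:

| Initial state | First action | Second action |
|---|---|---|
| (i) | $\delta_{\mathsf{win}}$ | $\lambda_{1-\zeta}$ |
| (ii) | $\frac12(\delta_1+\delta_2)$ | $\lambda_{\gamma-\eta}$ |
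| (iii) | $\lambda_{\gamma+\eta}$ | $\delta_1$ |
| (iv) | $\lambda_{\gamma+\eta}$ | $\delta_2$ |

Moving to $\lambda_\theta$ has task value $\theta H$, and moving to a guessing state has optimal task value $\gamma H$. So the first action is uniquely optimal in every row.

Suppose a log preference $\rho$ gives a Bayes optimal policy. Shift it so that $\rho(\mathsf{lose})=0$, and put

$$
x=H\rho(\mathsf{win}),\qquad \bar\rho=\tfrac12(\rho(1)+\rho(2)),\qquad \kappa=\beta H\log2 .
$$

From an initial state, every predicted distribution has at most two atoms, so $0\le\beta\mathcal E\le\kappa$.

Row (i) requires $x>(1-\zeta)x+\beta H\zeta\log(1/\zeta)$. Hence $x>8\kappa/\gamma\ge0$. In row (ii), any plan guesses correctly with probability $1/2$, so

$$
\bar\rho+\gamma x/2+\kappa>(\gamma-\eta)x .
$$

Averaging rows (iii) and (iv) gives

$$
(\gamma+\eta)x+\kappa>\bar\rho+\gamma x .
$$

Adding these yields $2\kappa>(\gamma/2-2\eta)x\ge\gamma x/4>2\kappa$, a contradiction. ∎

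### A.2 Proofs for Section 3.2

We use Ramsey's theorem (Ramsey, 1930) in the following form. For all positive integers $k,c$ there is a $T$ such that every $c$-coloring of the subsets of $[T]=\{1,\dots,T\}$ of size at most $k$ admits a $k$-element set $Z$ whose subsets of equal size have equal color. Its use to make an arbitrary design depend only on relative order follows Yao (1981).

**Proof of Theorem 3.4 (sharp reward range).** By scaling, assume $\beta=1$. Fix $\gamma$, let $D$ be a large integer, and put

$$
n=2^D,\qquad h=\log n,\qquad j=\lfloor\sqrt D\rfloor,\qquad \sigma_0=(1+\gamma H^2)h .
$$

Asymptotic notation refers to $D\to\infty$ with $\gamma$ fixed. It is uniform over all rewards, states and plans considered.

*Construction.* The action set is $[D]$. A state is a pair $(x,Y)$ with $x\in[D]$ and $Y\subseteq[T]$, where

$$
|Y|=nd+e,\qquad 0\le d\le D,\qquad e\in\{1,2\}.
$$

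The integer $T$ is chosen in Step 1. We call $d$ the *depth*. The $e$ smallest labels of $Y$ are *held*, and the rest form the *supply*. Action $x$ is *correct* and all other actions are *wrong*.

States of depth 0 are absorbing. At positive depth, every action removes from the supply the set $K$ of its $n$ smallest labels. In addition:

- The correct action keeps only the largest held label and redraws $x$ uniformly.
- A wrong action leaves $x$ unchanged. The new held labels are the smallest held label and a uniform element of $K$.

The largest transition entropy is $h$. The task reward is $\mathbf 1\{a=x\}$ and $\mu$ is uniform on all states. A Bayes optimal policy must therefore take the correct action in every state.

Let $r$ make $\pi_{r,1}$ Bayes optimal, and shift it to take values in $[0,\sigma]$ with $\sigma=\operatorname{sp}(r)$. We may assume $\sigma\le\sigma_0$. It suffices to prove $\sigma\ge\sigma_0-o(h)$.

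*Step 1: making the reward independent of the labels.* Color each admissible $Y$ by the table $(\lfloor r((x,Y),a)\rfloor)_{x,a}$, and give all other sets one extra color. The number of colors is bounded in terms of $D$ and $\gamma$. So we can fix $T$, independently of $r$, such that a homogeneous set $Z$ of size $nD+2$ always exists.

From now on consider only states with $Y\subseteq Z$. They are closed under transitions. On them, $\bar r=\lfloor r\rfloor$ depends only on the action and the *type* $z=(d,e,x)$, and every type occurs. At positive depth, a wrong action sends $z$ to $z^-=(d-1,2,x)$. The correct action sends it to $(d-1,1,x')$ with $x'$ uniform.

Let $F(z)$ be the largest pragmatic value under $\bar r$ among plans from type $z$ that begin with the correct action. Then $0\le F\le H\sigma_0$. Replacing $r$ by $\bar r$ changes the value of any plan by at most $H=o(h)$.

*Step 2: epistemic values.* Start at a known state of depth $d\ge D/2$. Consider a plan that begins either with the correct action, or with one wrong action followed by the correct one.

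Let $G$ be the event that the value of $x$ drawn by this correct action differs from each of the next $j$ planned actions. Then $\Pr(G)\ge1-j/D$, and on $G$ those $j$ actions are all wrong. Conditionally on $G$, the held labels have the following entropies:

| Plan begins | $t=1$ | $t=2$ | $3\le t\le j$ |
|---|---|---|---|
| correct | $0$ | $h$ | $h$ |
| wrong, correct | $h$ | $h$ | $2h$ |

In the second row, the correct action retains the first random label. Later wrong actions keep that label and add an independent one.

The supply at each time is deterministic. So $s_t$ takes at most $D|Z|^2$ values, and $\log(D|Z|^2)=O(h)$. Hence

$$
\Pr(G)\,\mathbb H[s_t|G]\le\mathbb H[s_t]\le\log2+\mathbb H[s_t|G]+\Pr(G^c)\,O(h).
$$

The coordinate $x$ contributes at most $\log D=o(h)$. The table therefore gives $\mathbb H[s_t]$ up to $o(h)$ for $t\le j$. Later times contribute $O(\gamma^jh)=o(h)$ to $\mathcal E=\sum_{t\ge1}\gamma^{t-1}\mathbb H[s_t]$.

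The two kinds of plan thus have epistemic values $\gamma Hh+o(h)$ and $(1+\gamma+2\gamma^2H)h+o(h)$. The second exceeds the first by $\Delta+o(h)$, where

$$
\Delta=(1+\gamma^2H)\,h .
$$

*Step 3: every mistake must be penalized.* Let $d\ge D/2$ and let $a$ be wrong. Some plan beginning with the correct action scores at least as well as playing $a$ and then the plan that attains $F(z^-)$. By Step 2,

$$
\bar r(z,a)\le F(z)-\gamma F(z^-)-\Delta+o(h).
$$

Now let $d\ge D/2+j$, and take a plan $\mathbf a$ whose first $j$ actions all differ from $x$. Sum the inequality along these steps with discounting. The $F$ terms telescope, and the rewards after step $j$ contribute at most $\gamma^jH\sigma_0=o(h)$. So

$$
U_{\bar r}(z,\mathbf a)\le F(z)-H\Delta+o(h). \tag{4}
$$

Let $\Phi_d$ be the maximum of $F$ over types of depth $d$. The left side of (4) is nonnegative, so

$$
\Phi_D\ge H\Delta-o(h). \tag{5}
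$$

*Step 4: the planner expects to pay the penalties.* Let $d>D/2+j+1$, and take a plan that begins with the correct action. This action earns at most $\sigma$. For all but at most $j$ of the $D$ values of $x'$, inequality (4) applies to the rest of the plan. The exceptional values of $x'$ contribute an error of $(j/D)\,O(h)=o(h)$. Therefore

$$
\Phi_d\le\sigma+\gamma(\Phi_{d-1}-H\Delta)+o(h).
$$

Iterating $j$ times from $d=D$ gives $\Phi_D\le H(\sigma-\gamma H\Delta)+o(h)$. Together with (5),

$$
\sigma\ge(1+\gamma H)\Delta-o(h)=H\Delta-o(h).
$$

Finally, $H(1+\gamma^2H)=1+\gamma H+\gamma^2H^2=1+\gamma H^2$, so $H\Delta=\sigma_0$. ∎

### A.3 Proofs for Section 4.1

Throughout, $p=1-1/A$. The quantity $\gamma Hp$ is below 1 for $\gamma<\gamma_A$ and above 1 for $\gamma>\gamma_A$.

**Proof of Theorem 4.1, part 1 (below the threshold).** Let $f(s)$ be the action that the optimal reactive policy takes on the observation emitted by $s$. Set $r(s,a)=-\lambda\,\mathbf 1\{a\ne f(s)\}$ with $\lambda>0$.

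The function $f$ is constant on the support of any posterior $b$. A plan that begins with a different action scores at most $-\lambda+\beta H\log|\mathcal O|$. Playing the prescribed action and then independent uniform actions has expected pragmatic value $-\lambda\gamma Hp$, so some fixed plan beginning with that action scores at least this much.

If $\lambda(1-\gamma Hp)>\beta H\log|\mathcal O|$, the prescribed action is the unique maximizer at every posterior. ∎

**Proof of Theorem 4.1, part 2 (above the threshold).** Since $\gamma Hp>1$, we can choose $L$ with

$$
p(\gamma+\gamma^2+\dots+\gamma^L)\ge1. \tag{6}
$$

Let $m=LA^{L+1}+1$, and choose an integer $N$ with $\log N\ge H\log m$.

*Construction.* There is an absorbing goal state $g$, which is observed. The task reward is 1 at $g$ and 0 elsewhere. Every other state is a triple $(u,v,y)$ consisting of:

- an active password $u\in[A]^k$ of length $1\le k\le L$;
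- a spare password $v\in[A]^L$;
- a tag $y\in[N]$.

Its observation is $o=(k,u_1,v,y)$.

The *correct* action $u_1$ deletes the first letter of $u$ and keeps $y$. If no letter remains, the next state is $g$. Any other action replaces $u$ by $v$ and redraws $y$ uniformly. After either kind of action, a new spare is drawn uniformly. Initially $k=L$, and $u,v,y$ are independent and uniform.

Correct actions reach $g$ in $k$ steps, whereas a wrong action makes the total at least $L+1$. So the correct action is uniquely optimal and the POMDP is reactive.

Under the optimal policy, every observation $o=(k,u_1,v,y)$ occurs with positive probability. The posterior is then $b_o$, under which $u_2,\dots,u_k$ are independent and uniform. If $\pi_{r,\beta}$ is Bayes optimal, it follows that

$$
Q_{r,\beta}(b_o,u_1)>Q_{r,\beta}(b_o,a)\qquad\text{for all such }o\text{ and all }a\ne u_1. \tag{7}
$$

We show that (7) is impossible.

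*Step 1: removing the epistemic term.* Run a plan from $b_o$. Write $o_t=(\omega_t,y_t)$, where $\omega_t$ is the observation without its tag, and $y_t$ is a dummy constant at $g$. The variable $\omega_t$ takes at most $m$ values. Define

$$
\mathcal E'=\sum_{t\ge1}\gamma^{t-1}\Big(\mathbb H[\omega_t]+\mathbb H[y_t|\omega_t]-\Pr(s_t\ne g)\log N\Big),
$$

$$
r'(s,a)=r(s,a)+\beta\,(1-P(g|s,a))\log N .
$$

Then $U_r+\beta\mathcal E=U_{r'}+\beta\mathcal E'$. We always have $\mathbb H[y_t|\omega_t]\le\Pr(s_t\ne g)\log N$. There are three cases.

- If the first action is wrong, then at every $t\ge1$ the tag is uniform given any $\omega_t\ne g$. So $\mathcal E'\ge0$.
- If it is correct and $k\ge2$, then $s_1\ne g$ and $y_1$ is known. So $\mathcal E'\le H\log m-\log N\le0$.
- If it is correct and $k=1$, then $\mathcal E'=0$.

Hence (7) also holds with $(r',0)$ in place of $(r,\beta)$.

*Step 2: shaping.* We apply potential-based shaping (Ng et al., 1999). Let $a_g$ maximize $r'(g,\cdot)$. Let $\phi$ be the state value function, under $r'$, of taking the correct action before the goal and $a_g$ at the goal. Put

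$$
c(s,a)=\phi(s)-r'(s,a)-\gamma\sum_{s'}P(s'|s,a)\phi(s').
$$

Correct actions have zero cost, $c(g,a_g)=0$, and $c(g,a)\ge0$ for all $a$. By telescoping,

$$
U_{r'}(b,\mathbf a)=\sum_sb(s)\phi(s)-U_c(b,\mathbf a).
$$

So the planner minimizes $U_c$. The minimum cost $W(b)=\min_{\mathbf a}U_c(b,\mathbf a)$ is concave in $b$, and $W(\delta_g)=0$.

Let $b_o^+=b_oP_{u_1}$. By (7), $W(b_o)=\gamma W(b_o^+)$. The belief $b_o^+$ equals $\delta_g$ if $k=1$, and is otherwise a mixture of beliefs $b_{o'}$ of length $k-1$. Concavity and induction on $k$ give $W(b_o^+)\ge0$.

For $a\ne u_1$, consider the plan that plays $a$, types the displayed spare $v$, and then plays $a_g$ forever. Its cost is exactly $c(b_o,a)$. So (7) gives

$$
c(b_o,a)>\gamma W(b_o^+)\ge0. \tag{8}
$$

Let $c_k>0$ be the minimum of $c(b_o,a)$ over observations of length $k$ and actions $a\ne u_1$.

*Step 3: the cost of guessing.* Call a belief *fresh* if, conditionally on not being at $g$ and on the length and tag, $u$ and $v$ are independent and uniform. Each $b_o^+$ is fresh.

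Under a fresh belief, any fixed action is wrong with probability $p$, given the length and tag. If it is correct, the remaining letters are uniform. If it is wrong, the new password is the uniform spare, which is independent of $u_1$. So freshness is preserved. Under every plan, the length moves from $k\ge1$ to $k-1$ with probability $1-p$, and to $L$ with probability $p$. Here length 0 means $g$.

Given length $k\ge1$, a fresh belief is a mixture of the $b_o$ with $u_1$ uniform. Every action therefore costs at least $pc_k$ at that length, and at least 0 at $g$. It follows that $W(b_o^+)\ge w_{k-1}$ for $o$ of length $k$, where $w$ is the discounted cost of the length chain:

$$
w_0=0,\qquad w_k=pc_k+\gamma(1-p)w_{k-1}+\gamma p\,w_L .
$$

Since every $c_k$ is positive, $w_L>0$. By (8), $c_k>\gamma w_{k-1}$, and hence

$$
w_k>\gamma w_{k-1}+\gamma p\,w_L\qquad(1\le k\le L).
$$

Iterating gives $w_L>p(\gamma+\dots+\gamma^L)\,w_L$, which contradicts (6). ∎

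### A.4 Proofs for Section 4.2

The next lemma is a form of the classical bound on the number of cube edges cut by a hyperplane (O'Neil, 1971; Gotsman and Linial, 1994). We include the short proof.

**Lemma A.1.** *(Erasing one coordinate) Let $v\in\{\pm1\}^m$ and $e\in[m]$ be independent and uniform, and let $y$ be $v$ with coordinate $e$ set to 0. Let $f:\mathbb R^m\to\{\pm1\}$ equal 1 exactly where a given affine function is nonnegative. Then*

$$
\Pr[f(y)\ne f(v)]\le\frac1{2\sqrt m}.
$$

*Proof.* Let $v^{(i)}$ be $v$ with coordinate $i$ negated. Given $y$, the vertex $v$ is equally likely to be either endpoint of the edge with midpoint $y$. Both level sets of $f$ are convex. So if the endpoints agree, the midpoint agrees with both, and otherwise it agrees with exactly one. Hence

$$
\Pr[f(y)\ne f(v)]=\frac1{2m}\sum_i\Pr[f(v)\ne f(v^{(i)})].
$$

In each coordinate, $f$ is either nondecreasing everywhere or nonincreasing everywhere. The $i$-th summand therefore equals $|\mathbb E[f(v)v_i]|$. The functions $v_i$ are orthonormal, so the squares of these numbers sum to at most 1. By Cauchy–Schwarz, the numbers themselves sum to at most $\sqrt m$. ∎

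**Proof of Theorem 4.2 (failure of all specifications).**

*Construction.* Let $m=36$, and split $[m]$ into halves $I_{+1}$ and $I_{-1}$. The actions are $\pm1$. There are three kinds of state.

- A *choice state* is a pair $(i,x)\in[m]\times\{\pm1\}$. To generate its observation $y$, draw a uniform sign vector whose $i$-th entry is $x$, and set an independent uniform coordinate $e$ to 0. Action $a$ leads to $(i,x,a,\xi)$, where $\xi$ is a fresh uniform sign.
- A *question state* $(i,x,a,\xi)$ emits $(i,\xi)$. Action $a'$ leads to failure if $i\in I_a$ and $a'\ne x\xi$. Otherwise it leads to a uniform choice state.
- The *failure state* $\dagger$ is absorbing and observed.

There are $72+288+1=361$ states. The initial distribution $\mu$ is uniform on the choice states. The task reward is 0 at $\dagger$ and 1 elsewhere.

For a vector $y\in\{-1,0,1\}^m$ with exactly one zero,

$$
P(y\mid i,x)=\frac{1+xy_i}{m\,2^{m-1}}.
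$$

In each round that the agent reaches, $y$ is therefore uniform over these vectors and independent of the past. The posterior is

$$
b_y(i,x)=\frac{1+xy_i}{2m}.
$$

It is affine in $y$, and $i$ is uniform under it.

*Step 1: the optimal value.* Choose $a$ with $e\notin I_a$. If $i\in I_a$, then $x=y_i$, so the answer $a'=y_i\xi$ is right. This policy never fails, and $J^*=1/(1-\gamma)$.

*Step 2: the planner's choice.* Consider a plan from $b_y$ that begins with $(a,a')$. The first observation $(i,\xi)$ is uniform and is a function of the state, so $IG(b_y,a)=\log(2m)$.

The sign $x\xi$ is uniform and independent of $i$, and $\Pr(i\in I_a)=1/2$. So the predicted belief after two steps is

$$
b_2=\tfrac34\mu+\tfrac14\delta_\dagger
$$

for all $y,a,a'$. The second information gain and the best continuation value depend only on $b_2$. Hence, for a constant $C$ independent of $y$ and $a$,

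$$
Q_{r,\beta}(b_y,a)=C+\max_{a'}\ell_{a,a'}(y),\qquad \ell_{a,a'}(y)=r(b_y,a)+\gamma\,r(b_yP_a,a').
$$

Each $\ell_{a,a'}$ is affine in $y$, and the same formula extends it to $\mathbb R^m$.

Uniform tie-breaking is the equal mixture of two deterministic rules, one favoring each action. The rule favoring $a$ selects it exactly when some $a'$ satisfies $\ell_{a,a'}\ge\ell_{-a,a''}$ for both values of $a''$. So each rule $\alpha:\mathbb R^m\to\{\pm1\}$ is determined by four affine inequalities.

*Step 3: the failure probability.* Represent $y$ as a uniform vertex $v$ with an independent uniform coordinate $e$ erased. Since $e$ is independent of $\alpha(v)$,

$$
\Pr[e\in I_{\alpha(v)}]=\tfrac12 .
$$

By Lemma A.1 and a union bound over the four inequalities,

$$
\Pr[\alpha(y)\ne\alpha(v)]\le\frac4{2\sqrt{36}}=\frac13 .
$$

So the agent chooses the half containing the erasure with probability at least $1/6$.

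Given $y$ and this choice, the question is $i=e$ with probability $1/36$. In that case $x$ is uniform given everything the agent has seen, and any answer fails with probability $1/2$. Each round that is reached thus ends in failure with probability at least

$$
\frac16\cdot\frac1{36}\cdot\frac12=\frac1{432}.
$$

A round takes two steps, so

$$
J(\pi_{r,\beta})\le(1+\gamma)\sum_{k\ge0}\Big(\frac{431}{432}\gamma^2\Big)^k=\frac{1+\gamma}{1-\frac{431}{432}\gamma^2}.
$$

This is less than $(1+\gamma)/(1-\gamma^2)=J^*$, and less than $2\cdot432=864$. Part 1 follows.

*Step 4: part 2.* Add an observed round counter to the state. Surviving round $K$ leads to an observed absorbing goal with task reward 1, and all other task rewards are 0. Then $J^*=\gamma^{2K}H$.

Within each round, $b_2$ is still independent of $y,a,a'$. Steps 2 and 3 therefore apply to every round, even if $r$ depends on the counter. It follows that

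$$
J(\pi_{r,\beta})\le\Big(\frac{431}{432}\Big)^KJ^*
$$

for every $\gamma$ and every specification. Any positive integer $K\ge432\log(1/\epsilon)$ proves part 2. ∎
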